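# Sharp prox-metric conditions for the composite proximal bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bounded runs of Sagastizábal's composite proximal bundle method for minimizing $h\circ c$, with $h$ finite and convex and $c$ continuously differentiable, and ask how far the variable prox-metric may degenerate. Along a final sequence of null steps, the classical condition confines the smallest eigenvalue $\nu_\ell$ of the metric to roughly linear growth. We prove that the last center is critical under any subexponential growth. If no plane is discarded, it suffices that $\sum_\ell\nu_\ell/\nu_{\ell+N}=\infty$ for every $N$. For serious steps we give an eigenvalue condition under which all accumulation points are critical, and another under which the whole sequence converges when $h$ and $c$ are subanalytic. Both allow unbounded eigenvalues and unbounded condition numbers. The conditions are also necessary for these guarantees: without restriction for uncompressed bundles, among sequences with $\nu_{\ell+1}\le5\nu_\ell$ for compressed bundles, and among metrics bounded away from zero for serious steps.

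**Keywords** Nonsmooth optimization · Bundle methods · Composite functions · Variable metric · Łojasiewicz inequality

**Mathematics Subject Classification** 90C26 · 49J52 · 65K10

## 1 Introduction and motivation

A proximal bundle method leaves the choice of its quadratic term to the user, and a convergence theorem says which choices are safe. We examine this question for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f=h\circ c, \tag{1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and $c:\mathbb R^n\to\mathbb R^m$ is of class $C^1$. The data are accessed through two black-boxes:

- $(\mathtt{bb_c})$ returns $c(x)$ and the Jacobian $Dc(x)$;
- $(\mathtt{bb_h})$ returns $h(C)$ and one subgradient in $\partial h(C)$.

The composite bundle method of Sagastizábal [17] is an implementable form of the prox-linear scheme of Lewis and Wright [11]. Its iteration $\ell$ is stabilized by a positive definite matrix $Q_\ell$. Write $\nu_\ell=\lambda_{\min}(Q_\ell)$, and let $a_k\le b_k$ be the extreme eigenvalues of the matrix that produces the $k$th serious step.

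For $h$ positively homogeneous, $c$ of class $C^2$ and $f$ inf-compact, Theorem 1 in [17] makes three assertions. Some accumulation point of the serious steps is critical if $\sum1/b_k=\infty$. All of them are critical if $\sup b_k<\infty$. If there is a last serious step, it is critical provided

$$\sum_\ell \frac{\lambda_{\min}(Q_{\ell-1})}{\lambda_{\max}(Q_\ell)^2}=\infty . \tag{2}$$

Condition (2) is inherited from the convex theory; see [3] and [7, Thm. XV.3.2.4]. It already excludes $\nu_\ell=\ell^{1+\varepsilon}$.

Later work has enlarged the problem class and refined the conclusions. De Oliveira and Royset [15] treat convex Lipschitz outer functions, Lipschitz Jacobians and convex constraints, with a scalar prox-parameter. For weakly convex objectives there are rates under error bounds [1], complexity estimates [12], and convergence of the whole sequence under the Kurdyka–Łojasiewicz property [18]. Unbounded matrices appear in Powell's trust-region analysis [16], which gives a subsequence of vanishing gradients. They also appear in the forward–backward analysis of Frankel, Garrigos and Peypouquet [6], which bounds a ratio of extreme eigenvalues.

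We keep the algorithm of [17] and look for the weakest conditions on its metric. For $h$ convex, $c$ of class $C^1$ and bounded iterates, Theorem 1 below gives the following implications. For brevity, the serious-step conditions are displayed in the form they take when $\inf a_k>0$.

| Conclusion | Condition |
|---|---|
| The last center is critical, with any admissible compression of the bundle | $\limsup_\ell \nu_\ell/\nu_{\ell+N}=1$ for every $N$ |
| The last center is critical, with no compression | $\sum_\ell \nu_\ell/\nu_{\ell+N}=\infty$ for every $N$ |
| All accumulation points are critical | $\sum 1/b_k=\infty$, and no sequence of intervals $I$ has $\sum_I1/b_k\to0$ and $\sum_I1/a_k\to\infty$ |
| The serious steps converge to a critical point, for subanalytic $h$ and $c$ | $\sum 1/b_k=\infty$ and $\sum_{i<k}1/a_i\le(\sum_{i<k}1/b_i)^{1+o(1)}$ |

Theorem 2 gives converses: for each prescribed eigenvalue sequence violating a condition, we build a problem in the class of [17] on which the conclusion fails. The converse of the second row is unrestricted. That of the first row assumes $\nu_{\ell+1}\le5\nu_\ell$, and those of the last two rows assume $\inf a_k>0$. To our knowledge, the two null-step criteria are new even for the ordinary proximal bundle method on convex functions.

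Section 2 contains two estimates on the data. The algorithm and the conditions are stated in Sect. 3. Sufficiency is proved in Sect. 4 and necessity in Sect. 5. The last section compares the results with proximity control methods.

## 2 Composite functions and conceptual model

We write $|\cdot|$ for the Euclidean norm and $t^+=\max(t,0)$. A point $x$ is *critical* for (1) if $0\in Dc(x)^\top\partial h(c(x))$. The conceptual model at $x$ is the convex function $d\mapsto h(c(x)+Dc(x)d)$. We measure criticality by the usual prox-linear decrease

$$\theta(x):=f(x)-\min_d\Big\{h\big(c(x)+Dc(x)d\big)+\tfrac12|d|^2\Big\}\ \ge0 . \tag{3}$$

The minimizer $u$ in (3) satisfies $|u|\le2|Dc(x)^\top G|$ for every $G\in\partial h(c(x))$, so it is locally bounded in $x$. Hence $\theta$ is continuous. It vanishes exactly when $u=0$, that is, at critical points.

Our first estimate is a Łojasiewicz inequality for $\theta$ that needs no Lipschitz continuity of $Dc$. We use the following standard facts [5].

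- A continuous subanalytic mapping restricted to a compact ball is definable in the o-minimal structure $\mathbb R_{\rm an}$. Semialgebraic mappings are subanalytic.
- Derivatives and partial minima of definable functions are definable, and definable families of nonempty sets have definable selections.
- A bounded definable function of $r>0$ is, near $0$, a convergent power series in $r^{1/p}$ for some integer $p\ge1$.

The device of following a curve of minimizers across level sets is Kurdyka's [10].

**Lemma 1** (Łojasiewicz inequality for the model decrease) *Let $h$ and $c$ be subanalytic, $K$ a compact ball, and $f^*\in\mathbb R$. There are $q\in(0,1)$ and $\kappa,r_0>0$ such that*

$$\theta(x)\ge\kappa\,(f(x)-f^*)^{2-q}\quad\text{whenever } x\in K \text{ and } 0<f(x)-f^*<r_0 .$$

*Proof* The restriction of $\theta$ to $K$ is definable. By o-minimality, the compact set $\{x\in K:f(x)=f^*+r\}$ is either empty for all small $r>0$ or nonempty for all small $r>0$. Only the second case needs an argument. Choose a definable curve $x(r)$ minimizing $\theta$ on this set, and put $C(r)=c(x(r))$. The series expansions give $q\in(0,1)$ with

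$$|x'(r)|=O(r^{q-1}),\qquad |C''(r)|=O(r^{q-2}).$$

Fix a small $r$, and let $u$ solve (3) at $x=x(r)$. Then $u=-Dc(x)^\top G$ for some $G\in\partial h(c(x)+Dc(x)u)$, and $G$ is bounded independently of $r$. Let $e\ge0$ be the error at $c(x)$ of the corresponding linearization of $h$. Then

$$\theta(x)=e+\tfrac12|u|^2,\qquad h(\cdot)\ge f^*+r+G^\top(\,\cdot-C(r))-e .$$

Evaluate the inequality at $C(r-s)$, where $0<s\le r/2$. Since $h(C(r-s))=f^*+r-s$ and $G^\top C'(r)=-u^\top x'(r)$, Taylor's formula gives

$$s\le e+\Lambda s|u|\,r^{q-1}+\Lambda s^2r^{q-2},$$

with $\Lambda>0$ independent of $r$ and $s$. Take $s=r^{2-q}/(3\Lambda)$, which is at most $r/2$ for small $r$. The last term equals $s/3$, so either $e\ge s/3$ or $|u|\ge r^{1-q}/(3\Lambda)$. In both cases $\theta(x(r))\ge\kappa r^{2-q}$ for a fixed $\kappa>0$. □

By semismoothness [13], a linearization of a convex function taken at distance $r$ from a given point has error $o(r)$ at that point. We need a summable form of this fact.

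**Lemma 2** (Summable linearization errors) *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex with $\varphi(0)=0$, and let*

$$E(r):=\sup\{g^\top d-\varphi(d):\ |d|\le r,\ g\in\partial\varphi(d)\}.$$

*Then $\sum_{j\ge1}\big(2^jE(2^{-j})\big)^{n+1}<\infty$.*

*Proof* Put $\varphi_j(u)=2^j\varphi(2^{-j}u)$ and $\Delta_j=\varphi_{j-1}-\varphi_j$. Convexity gives $\Delta_j\ge0$. Let $s_j=\max_{|u|\le1}\Delta_j(u)$. For $g\in\partial\varphi(d)$ we have $g^\top d-\varphi(d)\le\varphi(2d)-2\varphi(d)$, and hence $2^jE(2^{-j})\le2s_j$.

On the ball $B$ of radius 2 about the origin, the functions $\varphi_j$, $j\ge0$, have a common Lipschitz constant $\Lambda>0$. Thus $s_j\le2\Lambda$, and telescoping gives $\sum_j\Delta_j\le4\Lambda$ on $B$. Moreover, $\Delta_j\ge s_j/2$ on a ball of radius $s_j/(4\Lambda)$ contained in $B$. Integration over $B$ yields $\sum_js_j^{n+1}<\infty$. □

## 3 Composite bundle method

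At the center $x^k$ let $c_k(d)=c(x^k)+Dc(x^k)d$. The bundle $\mathtt B_\ell$ is a finite nonempty set of affine minorants of $h$, called *planes*, and $\check h_\ell$ is their maximum. A call to $(\mathtt{bb_h})$ at $C$ yields the plane $h(C)+G^\top(\cdot-C)$.

The following is Algorithm 1 of [17] with zero stopping tolerance. Planes carry their constant terms, because $h$ need not be homogeneous. Step 4 covers the bundle management rules of [17].

**Algorithm 1** (Composite bundle)

**Step 0 (Initialization).** Choose $0<m_2<m_1<1$, $\mu_{\min}>0$ and $x^0$. Choose a symmetric $M_0$ and $\mu_0\ge0$ with $M_0+\mu_0I\succ0$. Let $\mathtt B_0$ consist of the plane at $c(x^0)$, and set $k=\ell=0$.

**Step 1 (Subproblem).** With $Q_\ell=M_k+\mu_\ell I$, let $d^\ell$ minimize $\check h_\ell(c_k(d))+\frac12d^\top Q_\ell d$. Let $\delta_\ell$ be $f(x^k)$ minus the optimal value. The *aggregate plane* is the convex combination of $\mathtt B_\ell$ given by the optimal multipliers.

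**Step 2 (Stopping test).** Stop if $\delta_\ell=0$. Otherwise call $(\mathtt{bb_h})$ at $c_k(d^\ell)$ to obtain a new plane.

**Step 3 (Type of step).** The step is *null* if

$$h(c_k(d^\ell))>f(x^k)-m_1\delta_\ell . \tag{4}$$

Otherwise compute $\Gamma^\ell\in\partial h(c(x^k+d^\ell))$. The step is *serious* if

$$\Gamma^{\ell\top}\big[c_k(d^\ell)-c(x^k+d^\ell)\big]\ge-m_2\delta_\ell , \tag{5}$$

and is a *backtracking* step if not.

**Step 4 (Update).**

- After a null step, take $\mu_{\ell+1}\ge\mu_\ell$. Form $\mathtt B_{\ell+1}$ from the new plane and a finite subset of $\operatorname{conv}\mathtt B_\ell$ whose convex hull contains the aggregate plane.
- After a backtracking step, take $\mu_{\ell+1}\ge\mu_\ell+\mu_{\min}$ and $\mathtt B_{\ell+1}=\mathtt B_\ell$.
- After a serious step, set $x^{k+1}=x^k+d^\ell$ and $\ell_k=\ell$. Choose any bundle $\mathtt B_{\ell+1}$, a symmetric $M_{k+1}$, and $\mu_{\ell+1}\ge0$ with $M_{k+1}+\mu_{\ell+1}I\succ0$. Increase $k$.

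Increase $\ell$ and return to Step 1.

At a given center, we describe a plane $\pi$ by its *slope* $g$ and *error* $e\ge0$, defined by $\pi(c_k(d))-f(x^k)=g^\top d-e$. The aggregate plane is $(\hat g^\ell,\hat e_\ell)$ and the new plane is $(g^\ell,e_\ell)$. By quadratic programming duality, $d^\ell=-Q_\ell^{-1}\hat g^\ell$ and

$$\delta_\ell=\min_{(g,e)\in\operatorname{conv}\mathtt B_\ell}\Big\{e+\tfrac12g^\top Q_\ell^{-1}g\Big\}=\hat e_\ell+\tfrac12d^{\ell\top}Q_\ell d^\ell . \tag{6}$$

The definition of $\delta_\ell$ gives

$$g^\top d^\ell-e\le-\delta_\ell\qquad\text{for all }(g,e)\in\operatorname{conv}\mathtt B_\ell . \tag{7}$$

Finally, let $u$ solve (3) at $x^k$, and test the subproblem with $d=u/\max\{1,\lambda_{\max}(Q_\ell)\}$. Since $\check h_\ell\le h$ and $h$ is convex,

$$\delta_\ell\ge\frac{\theta(x^k)}{\max\{1,\lambda_{\max}(Q_\ell)\}} . \tag{8}$$

In particular, the algorithm can stop only at a critical point.

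### Conditions on the prox-metric

For serious steps, put

$$\alpha_k=\frac1{a_k},\qquad\beta_k=\min\Big\{1,\frac1{b_k}\Big\},\qquad\tau_k=\sum_{i<k}\beta_i ,$$

where $a_k=\lambda_{\min}(Q_{\ell_k})$ and $b_k=\lambda_{\max}(Q_{\ell_k})$. For a finite interval of integers $I$, write $\alpha(I)=\sum_{k\in I}\alpha_k$, and likewise for other sequences. We consider three conditions.

**(D)** $\tau_k\to\infty$; equivalently, $\sum1/b_k=\infty$.

**(W)** There is no sequence of intervals $I_j$ with $\beta(I_j)\to0$ and $\alpha(I_j)\to\infty$.

**(G)** For every $\varepsilon>0$, $\ \sum_{i<k}\alpha_i=O(\tau_k^{1+\varepsilon})$.

After a last serious step, $\nu_\ell=\lambda_{\min}(Q_\ell)$ is positive and nondecreasing. For that case we consider two conditions.

**(N1)** For every $N\ge1$, $\ \limsup_\ell\nu_\ell/\nu_{\ell+N}=1$.

**(N2)** For every $N\ge1$, $\ \sum_\ell\nu_\ell/\nu_{\ell+N}=\infty$.

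Condition (N1) fails exactly when

$$\text{there is } N \text{ such that }\ \nu_{\ell+N}\ge2\nu_\ell\ \text{ for all large }\ell . \tag{9}$$

In that case, enlarging $N$ makes the inequality hold along the entire sequence. The terms of (2) are at most $1/\nu_\ell$, so they are summable under (9). Therefore (2) implies (N1), and clearly (N1) implies (N2).

For example, $\nu_\ell=\exp(\ell/\log\ell)$ satisfies (N1) but not (2). The sequences $10^\ell$ and $(\log\ell)^\ell$ satisfy (N2) but not (N1). The sequence $\ell!$ violates (N2).

## 4 Convergence results

We first dispose of backtracking.

**Proposition 1** (Backtracking at a last center) *Suppose the run is infinite and the center equals $\hat x$ for all $\ell\ge\hat\ell$. For such $\ell$ the following hold.*

*(i) The sequence $\delta_\ell$ is nonincreasing. There is $L>0$ such that all slopes in $\mathtt B_\ell$ have norm at most $L$, and*

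$$|g^\ell|\le L,\qquad|d^\ell|\le L/\nu_\ell,\qquad e_\ell\le2L^2/\nu_\ell .$$

*(ii) If $\hat x$ is not critical, there are finitely many backtracking steps and, for some $\kappa>0$,*

$$\delta_\ell\ge\kappa/\nu_\ell . \tag{10}$$

*Proof* The aggregate plane belongs to $\operatorname{conv}\mathtt B_{\ell+1}$, and $Q_{\ell+1}\succeq Q_\ell$. By (6), $\delta_{\ell+1}\le\delta_\ell$ and $|d^\ell|^2\le2\delta_{\hat\ell}/\nu_{\hat\ell}$. Put

$$\varphi(d)=h\big(c(\hat x)+Dc(\hat x)d\big)-f(\hat x),$$

so that $g^\ell\in\partial\varphi(d^\ell)$ and $e_\ell=g^{\ell\top}d^\ell-\varphi(d^\ell)$. Choose $L$ to bound the slopes in $\mathtt B_{\hat\ell}$ and to be a Lipschitz constant for $\varphi$ on an open ball about the origin containing all $d^\ell$. Then $L$ bounds every slope, including the aggregate ones. Consequently $|d^\ell|\le L/\nu_\ell$ and $e_\ell\le2L|d^\ell|$, which proves (i).

The difference $\lambda_{\max}(Q_\ell)-\nu_\ell$ is constant and $\nu_\ell\ge\nu_{\hat\ell}>0$. Thus (10) follows from (8) when $\theta(\hat x)>0$. Infinitely many backtracking steps would give $\nu_\ell\to\infty$ and $d^\ell\to0$. Differentiability of $c$ would then imply

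$$|c_k(d^\ell)-c(\hat x+d^\ell)|=o(1/\nu_\ell)=o(\delta_\ell).$$

The subgradients $\Gamma^\ell$ are bounded, so (5) would hold whenever it is tested at a large $\ell$. This is a contradiction. □

An infinite run has either infinitely many serious steps or a last center. We take these cases in turn. The proof of item (ii) below adapts the excursion argument used for gradient methods, for instance in [2].

**Lemma 3** (Infinitely many serious steps) *Suppose $\{x^k\}$ is infinite and bounded, and (D) holds.*

*(i) Some accumulation point of $\{x^k\}$ is critical.*

*(ii) Under (W), every accumulation point is critical.*

*(iii) Under (G), if $h$ and $c$ are subanalytic, then $\sum_k|x^{k+1}-x^k|<\infty$. The limit $\bar x$ is critical, and $|x^k-\bar x|=O(\tau_k^{-\rho})$ for some $\rho>0$.*

*Proof* At a serious step, (5) and the subgradient inequality give $f(x^{k+1})\le h(c_k(d^{\ell_k}))+m_2\delta_{\ell_k}$. Since (4) fails, $f$ decreases by at least $(m_1-m_2)\delta_{\ell_k}>0$. With $s_k=|x^{k+1}-x^k|$, relations (6) and (8) yield

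$$f(x^k)-f(x^{k+1})\ge(m_1-m_2)\max\Big\{\beta_k\theta(x^k),\ \frac{s_k^2}{2\alpha_k}\Big\}. \tag{11}$$

The values $f(x^k)$ decrease strictly to a finite limit $f^*$, so

$$\sum_k\beta_k\theta(x^k)<\infty,\qquad\sum_k s_k^2/\alpha_k<\infty . \tag{12}$$

By (D), $\liminf\theta(x^k)=0$. Item (i) follows from the continuity of $\theta$.

For (ii), let $x^*$ be a noncritical accumulation point. Choose $r>0$ such that $\theta$ is bounded away from zero on the ball $B$ of radius $2r$ about $x^*$. By (D) and (12), infinitely many iterates lie outside $B$. Hence there are intervals $I=[p,p')$, with $p$ arbitrarily large, such that

$$|x^p-x^*|\le r,\qquad x^k\in B\ \text{ for }k\in I,\qquad x^{p'}\notin B .$$

The first series in (12) shows that $\beta(I)\to0$ as $p\to\infty$. By the Cauchy–Schwarz inequality,

$$r^2\le\Big(\sum_{k\in I}s_k\Big)^2\le\alpha(I)\sum_{k\ge p}s_k^2/\alpha_k .$$

So $\alpha(I)\to\infty$, contradicting (W).

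For (iii), put $r_k=f(x^k)-f^*>0$. Lemma 1 and (11) give $r_k-r_{k+1}\ge\kappa'\beta_kr_k^{2-q}$ for some $\kappa'>0$ and all large $k$. By convexity of $r\mapsto r^{q-1}$,

$$r_{k+1}^{q-1}-r_k^{q-1}\ge(1-q)\,r_k^{q-2}(r_k-r_{k+1})\ge(1-q)\kappa'\beta_k .$$

Therefore $r_k=O(\tau_k^{-1-4\rho})$, where $\rho>0$ is defined by $1+4\rho=1/(1-q)$.

Let $I_j=\{k:2^j\le\tau_k<2^{j+1}\}$. Since $\tau_{k+1}\le\tau_k+1$, condition (G) with $\varepsilon=2\rho$ gives $\alpha(I_j)=O(2^{j(1+2\rho)})$. By (11), $\sum_{I_j}s_k^2/\alpha_k=O(2^{-j(1+4\rho)})$. The Cauchy–Schwarz inequality now yields

$$\sum_{k\in I_j}s_k=O(2^{-j\rho}).$$

Summing over $j$ proves finite length and the rate. The limit is critical by (i). □

In the remaining case we start from the classical two-plane estimate, used in [4, 9] to count null steps. At a noncritical center it forces $\delta_\ell$ to decrease geometrically, which (10) allows only if $\nu_\ell$ grows geometrically.

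**Lemma 4** (Finitely many serious steps) *Suppose the run is infinite and has a last center $\hat x$.*

*(i) The whole sequence $d^\ell$ tends to zero.*

*(ii) Under (N1), $\hat x$ is critical.*

*(iii) If no plane is discarded from some iteration on, then $\hat x$ is critical under (N2).*

*Proof* We use the notation of Proposition 1. At a null step, (4) and (7) give

$$(g^{\ell\top}d^\ell-e_\ell)-(\hat g^{\ell\top}d^\ell-\hat e_\ell)\ge(1-m_1)\delta_\ell .$$

In formula (6) for $\delta_{\ell+1}$, give weight $t\in[0,1]$ to the new plane and weight $1-t$ to the aggregate plane. Use $Q_{\ell+1}^{-1}\preceq Q_\ell^{-1}$ and $d^\ell=-Q_\ell^{-1}\hat g^\ell$, and expand the square. This gives

$$\delta_{\ell+1}\le\delta_\ell-t(1-m_1)\delta_\ell+\frac{2L^2t^2}{\nu_\ell}. \tag{13}$$

Using the new plane alone gives

$$\delta_{\ell+1}\le e_\ell+\frac{L^2}{2\nu_\ell}\le\frac{3L^2}{\nu_\ell}. \tag{14}$$

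If $\nu_\ell\to\infty$, item (i) follows from $|d^\ell|\le L/\nu_\ell$. Otherwise all late steps are null. Let $\ell\to\infty$ in (13), divide by $t$, and let $t\downarrow0$. We obtain $\delta_\ell\to0$, and $d^\ell\to0$ by (6).

For the other two items, suppose $\hat x$ is not critical. By Proposition 1, all late steps are null and (10) holds. Inserting (10) in (13) gives

$$\delta_{\ell+1}\le\big(1-t(1-m_1)+2L^2t^2/\kappa\big)\,\delta_\ell .$$

For a small fixed $t$, the factor is a number $\vartheta\in(0,1)$. Together with (10) and (14), this implies

$$\frac{\kappa}{\nu_{\ell+N}}\le\delta_{\ell+N}\le\frac{3L^2\vartheta^{N-1}}{\nu_\ell}$$

for all large $\ell$ and all $N\ge1$. Thus (9) holds with some $N=N_1$, and (N1) fails. This proves (ii).

Suppose in addition that no plane is discarded. We show that (N2) fails, considering only large indices. The vectors $w^\ell=d^\ell/\delta_\ell$ satisfy $|w^\ell|\le L/\kappa$. Let $i<j$. The null-step test at $i$ and $e_i\ge0$ give $g^{i\top}w^i>-m_1$. The plane $(g^i,e_i)$ is still in $\mathtt B_j$, so (7) gives $g^{i\top}w^j\le-1+e_i/\delta_j$. Subtracting,

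$$\frac{e_i}{\delta_j}\ge1-m_1-L|w^i-w^j| . \tag{15}$$

Cover the ball of radius $L/\kappa$ by $N_2$ sets of diameter at most $(1-m_1)/(2L)$. Every interval $[\ell,\ell+N_2]$ contains indices $i<j$ with $w^i$ and $w^j$ in the same set. By (15) and (10), $e_i\ge(1-m_1)\kappa/(2\nu_j)$. Since $\nu_\ell/\nu_{\ell+N_2}\le\nu_i/\nu_j$, we obtain

$$\frac{\nu_\ell}{\nu_{\ell+N_2}}\le\frac2{(1-m_1)\kappa}\ \max_{\ell\le i\le\ell+N_2}\nu_ie_i . \tag{16}$$

Apply Lemma 2 to $\varphi$. If $2^pL\le\nu_i<2^{p+1}L$, then $|d^i|\le2^{-p}$, and so $\nu_ie_i\le2L\cdot2^pE(2^{-p})$. By (9), each $p$ corresponds to at most $N_1$ indices $i$. Hence $\sum_i(\nu_ie_i)^{n+1}<\infty$, and (16) gives

$$\sum_\ell(\nu_\ell/\nu_{\ell+N_2})^{n+1}<\infty .$$

Finally, let $N=(n+1)N_2$. By the inequality of arithmetic and geometric means,

$$\frac{\nu_\ell}{\nu_{\ell+N}}=\prod_{p=0}^n\frac{\nu_{\ell+pN_2}}{\nu_{\ell+(p+1)N_2}}\le\frac1{n+1}\sum_{p=0}^n\Big(\frac{\nu_{\ell+pN_2}}{\nu_{\ell+(p+1)N_2}}\Big)^{n+1}.$$

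The right-hand side is summable in $\ell$, so (N2) fails. □

Lemmas 3 and 4 combine into our main result.

**Theorem 1** (Convergence) *Let $h:\mathbb R^m\to\mathbb R$ be convex and let $c$ be of class $C^1$. Consider a run of Algorithm 1 with bounded centers, as happens when $\{f\le f(x^0)\}$ is bounded. If the run stops, its last center is critical. Otherwise one of the following cases occurs.*

*(a) There are infinitely many serious steps. Then:*

- *under (D), some accumulation point of $\{x^k\}$ is critical;*
- *under (D) and (W), all accumulation points are critical;*
- *under (D) and (G), if $h$ and $c$ are subanalytic, $\{x^k\}$ has finite length and converges to a critical point.*

*(b) There is a last center $\hat x$. Then $\hat x+d^\ell\to\hat x$, and $\hat x$ is critical under (N1). If eventually no plane is discarded, $\hat x$ is critical under (N2).* □

This contains [17, Thm. 1]. Indeed, (2) implies (N1). Also, $\sup b_k<\infty$ bounds $\beta_k$ away from zero, which gives (D) and (W).

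*Remark 1 (Admissible metrics)* Suppose $\inf a_k>0$, as is ensured by the update rule (14) of [17].

- If the matrices $M_k$ are bounded, so is $b_k-a_k$, and $\alpha_k=O(\beta_k)$. Then (D) implies both (W) and (G), and the prox-parameters need no upper bound.
- Conditions (D), (W) and (G) also hold if $b_k$ is below a fixed bound at least once in every $N$ consecutive serious steps. The other matrices can be arbitrarily large and ill-conditioned.

*Remark 2 (Convex functions without structure)* With $c(x)=x$ and $M_k=0$, test (5) always holds, and Algorithm 1 is the ordinary proximal bundle method with stepsizes $t_\ell=1/\nu_\ell$. Part (b) then replaces the classical requirement $\sum t_\ell^2/t_{\ell-1}=\infty$ by (N1) or (N2). Without compression, the stepsize can be divided by any fixed factor larger than one after every null step.

## 5 Sharpness of the conditions

Throughout this section $0<m_2<m_1<1$ are arbitrary. In every example $h$ is convex and positively homogeneous, $c$ is of class $C^2$, and $f$ is coercive.

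### 5.1 Serious steps

Let sequences $a_k\le b_k$ with $\inf a_k>0$ be prescribed. We take $n=2$, $m=1$ and $h(C)=C$, so that $f=c$. Multiplying $f$ and all matrices by a positive constant changes neither the iterates nor the validity of (D), (W) and (G). We may therefore assume $a_k\ge1$. Then $\beta_k=1/b_k\le\alpha_k\le1$. Put $\gamma_k=\alpha_k-\beta_k$.

In this setting the bundle model of $h$ is exact. With $g=\nabla f(x^k)\ne0$ we have $d=-Q^{-1}g$ and $\delta=-\frac12g^\top d\ge\frac12|d|^2$, so (4) fails. Test (5) holds if $\|\nabla^2f\|\le m_2$ along the step. Under that bound every step is serious.

Let $J(g_1,g_2)=(g_2,-g_1)$. Given an angle $\omega_k$, take $\mu_k=0$ and

$$M_k^{-1}=\beta_kI+\gamma_kvv^\top,\qquad v=\frac{\sin\omega_k\;g-\cos\omega_k\;Jg}{|g|}.$$

The eigenvalues of $M_k$ are exactly $a_k$ and $b_k$, and

$$x^{k+1}=x^k-\eta_k\nabla f(x^k)+\gamma_k\sin\omega_k\cos\omega_k\;J\nabla f(x^k),\qquad\eta_k:=\beta_k+\gamma_k\sin^2\omega_k\le1 . \tag{17}$$

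It remains to choose $f$ and the angles. We write $x=(s,y)$.

**Example 1** (*Failure of (D)*) Let $f(x)=\frac{m_2}2|x|^2$, $x^0\ne0$ and $\omega_k=0$. If $\sum\beta_k<\infty$, the iterates converge to $\prod_k(1-m_2\beta_k)\,x^0\neq0$, which is not critical. □

**Example 2** (*Failure of (W)*) Suppose (D) holds and (W) fails. Then there are intervals $I$ with $\beta(I)$ arbitrarily small and $\gamma(I)$ arbitrarily large. Their left endpoints tend to infinity, because every $\beta_k$ is positive. During such intervals the iterates will make round trips close to level curves. Between them, the iterates will wait where the gradient is small.

*The function.* Fix a smooth $\chi$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Fix a smooth $\psi$ with compact support in $(\frac12,1)$ and $\max_{y>0}\psi'(y)/(3y^2)=1$. For a sequence $\xi=(\xi_j)$ in $[0,1]$, let

$$U_\xi(s,y)=y^3+(s^+)^3y-\chi(s)\sum_{j\ge0}\xi_j8^{-j}\psi(2^jy).$$

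We call the $j$th term of the last expression the $j$th *bump*. Its $C^2$ norm is $O(2^{-j})$, so $U_\xi$ is of class $C^2$. Let $\zeta$ be a smooth compactly supported cutoff equal to 1 on $[-4,4]^2$, and set

$$f_\xi=\sigma\big(\zeta U_\xi+(1-\zeta)|x|^2\big).$$

Choose $\sigma>0$ so that $\|\nabla^2f_\xi\|\le m_2$ everywhere, for all $\xi$. The subscript 0 will refer to $\xi=0$.

The arc $S_j=\{U_0=8^{-j},\ -3\le s\le2\}$ is a graph over $s$ on which $0<y\le2^{-j}$, with $y=2^{-j}$ for $s\le0$. It has a neighbourhood on which all bumps vanish and $\partial_yf_0>0$.

*The induction.* Start at $x^0=(-2,1)$. At the beginning of stage $j$, the numbers $\xi_0,\dots,\xi_{j-1}$ are fixed, and the iterates so far do not depend on the remaining ones. The current point $(s,y)$ satisfies $|s+2|\le1-2^{-j}$. Its second coordinate is so close to $2^{-j}$ that it lies above the support of bump $j$ and below those of all earlier bumps.

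Let $P=(s,2^{-j-1})\in S_{j+1}$. The solution of $\dot z=J\nabla f_0(z)$ with $z(0)=P$ moves to the right along $S_{j+1}$. At a finite time $T$ it reaches the point $P_j'$ of that arc with first coordinate 1. We select an interval $I$ as above, far enough out for the two constructions that follow.

*Waiting.* Use $\omega_k=0$ until the index $\min I$. The first coordinate stays fixed. As long as $y_k\ge2^{-j-1}$, the second obeys

$$y_{k+1}=y_k-\beta_k\sigma\big(3y_k^2-\xi_j4^{-j}\psi'(2^jy_k)\big).$$

Consider this scalar recursion on its own. Its right-hand side is increasing in $y_k$, is at most $y_k$, and fixes 0. For $\xi_j=0$, condition (D) gives $y_k\to0$, so $y_{\min I}<2^{-j-1}$ when $\min I$ is large. For $\xi_j=1$, all these maps share a fixed point in the support of the bump, so $y_{\min I}>2^{-j-1}$.

By continuity, some $\xi_j\in(0,1)$ gives $x^{\min I}=P$. With this choice, the waiting iterates have nonzero gradients and meet no other bump.

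*The round trip.* Choose $\omega\in(0,\pi/4]$ with $\sin\omega\cos\omega=2T/\gamma(I)$, and put $t_k=2T\gamma_k/\gamma(I)$ for $k\in I$. Use $\omega_k=\omega$ until the partial sum of the $t_k$ reaches $T$, and $\omega_k=-\omega$ afterwards. Written for $f_0$, iteration (17) becomes

$$x^{k+1}=x^k\pm t_kJ\nabla f_0(x^k)-\eta_k\nabla f_0(x^k),$$

where

$$\sum_It_k=2T,\qquad\max_It_k\le\frac{2T}{\gamma(I)},\qquad\sum_I\eta_k\le\beta(I)+\frac{8T^2}{\gamma(I)} .$$

This is Euler's scheme for a Lipschitz vector field, run forward and then backward. Both its mesh and its total perturbation tend to zero as $\beta(I)\to0$ and $\gamma(I)\to\infty$. By the discrete Gronwall inequality, the iterates approach uniformly the path that follows $z$ from $P$ to $P_j'$ and back.

For a suitable $I$, they therefore stay in the neighbourhood of $S_{j+1}$ where $f_\xi=f_0$ and the gradient is nonzero. They also pass within $2^{-j}$ of $P_j'$, and end close enough to $P$ to begin stage $j+1$. These requirements on $I$ involve only $f_0$ and $P$, so $I$ can be chosen before $\xi_j$.

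The induction defines $\xi$ and a run for $f=f_\xi$. Since $P_j'\to(1,0)$, the point $(1,0)$ is an accumulation point. It is not critical, because $\nabla f(1,0)=(0,\sigma)$. □

**Example 3** (*Failure of (G)*) Suppose (D) holds and $\tau_k^{-1-\varepsilon}\sum_{i<k}\alpha_i$ is unbounded for some $\varepsilon>0$. Choose an even $p\ge4$ with $1/(p-2)\le\varepsilon/2$, put $\sigma=m_2/(2p)$, and take the semialgebraic function

$$f(s,y)=\frac\sigma p\,y^p+\big((|s|-2)^+\big)^3,\qquad x^0=(0,1).$$

On $[0,1]^2$ we have $\|\nabla^2f\|\le m_2$, and (17) reads

$$y_{k+1}=y_k-\sigma\eta_ky_k^{p-1},\qquad s_{k+1}=s_k+\sigma\gamma_k\sin\omega_k\cos\omega_k\;y_k^{p-1}.$$

In this recursion $y_k\in(0,1]$. The inequality $(1-t)^{2-p}\le1+2pt$, valid for $0\le t\le1/(2p)$, gives $y_{k+1}^{2-p}\le y_k^{2-p}+\eta_k$. Hence

$$y_k^{p-1}\ge\Big(1+\sum_{i<k}\eta_i\Big)^{-1-\varepsilon/2}. \tag{18}$$

Suppose the run has been built up to an index $k_0$ with $s_{k_0}=0$. Given $R\ge2$, we can choose $k>k_0$ such that, with $I=[k_0,k)$,

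$$\tau_k\ge1+\sum_{i<k_0}\eta_i,\qquad\gamma(I)\ge R\,\tau_k^{1+\varepsilon}.$$

Use on $I$ the constant angle $\omega\in(0,\pi/4]$ with $\sin^2\omega=\tau_k/\gamma(I)$. Then $1+\sum_{i<k}\eta_i\le3\tau_k$. By (18), the recursion gives

$$s_k\ge\sigma\sqrt{\gamma(I)\tau_k/2}\;(3\tau_k)^{-1-\varepsilon/2}\ge\sigma\,3^{-1-\varepsilon/2}\sqrt{R/2},$$

which exceeds 1 for large $R$. By continuity, a smaller angle gives $s_k=1$, and then all intermediate iterates lie in $[0,1]^2$. The same construction with a negative angle brings the first coordinate back to 0. Alternating the two produces a run that does not converge. □

### 5.2 Null steps

Let a positive nondecreasing sequence $\nu_\ell$ be prescribed. We take $c$ affine, $x^0=0$ and $Q_\ell=\nu_\ell I$. In both examples $f(0)=0$ and the origin is not critical, so that $\delta_\ell>0$. By (4), step $\ell$ is then null whenever $f(d^\ell)\ge0$.

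**Example 4** (*Failure of (N1)*) Suppose $\nu_{\ell+1}\le5\nu_\ell$ and $\nu_{\ell+N}\ge2\nu_\ell$ for all $\ell$. Define

$$w_1=\frac{0.19}{2.2}\,\frac{\nu_1}{\nu_0},\qquad w_{\ell+1}=\frac{\nu_{\ell+1}}{\nu_\ell}\;\frac{w_\ell(1-w_\ell)}{1+w_\ell}. \tag{19}$$

The maximum of $w(1-w)/(1+w)$ on $[0,1]$ is $3-2\sqrt2<0.18$. Therefore $0<w_\ell<0.9$ and $w_\ell/19\le w_{\ell+1}\le5w_\ell$.

We claim that $\inf w_\ell>0$. Put $\bar w=5^{-N}/(4N)$. If $w_\ell\le\bar w$, then $w_\ell,\dots,w_{\ell+N-1}\le1/(4N)$. Using $(1-w)/(1+w)\ge1-2w$, we get

$$w_{\ell+N}\ge2\Big(1-\frac1{2N}\Big)^Nw_\ell\ge w_\ell .$$

If $w_\ell>\bar w$, then $w_{\ell+N}\ge19^{-N}\bar w$. The claim follows.

Choose $\varepsilon>0$ with $\varepsilon^2\le\inf w_\ell$. Let $h$ be the maximum function on $\mathbb R^4$, and let

$$c(s,y)=\Big(\varepsilon s+y,\ \ \varepsilon s-y,\ \ \varepsilon s-1.2\,y-\frac{0.19}{\nu_0},\ \ -s-\frac2{\nu_0}\Big).$$

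Then $f$ is coercive and $\partial f(0)=\{\varepsilon\}\times[-1,1]$. Let the black-box select the first component at the origin. Keep only the aggregate plane and the new plane.

All planes that occur will have slopes $(\varepsilon,v)$. Suppose the bundle consists of a plane with $v=\pm1$ and zero error, and a plane whose second slope coordinate $v'$ has the opposite sign and whose error is $e>0$. If $\nu_\ell e<1+|v'|$, the one-dimensional minimization in (6) gives

$$\hat g^\ell=(\varepsilon,\pm w),\qquad\nu_\ell\hat e_\ell=w(1-w),\qquad\text{where } w=\frac{\nu_\ell e}{1+|v'|}. \tag{20}$$

At $d^0=-(\varepsilon,1)/\nu_0$, the third component is the largest and is positive. So step 0 is null, and (20) holds at $\ell=1$ with $w=w_1$.

Suppose (20) holds at some $\ell\ge1$ with $w=w_\ell$, so that $d^\ell=-(\varepsilon,\pm w_\ell)/\nu_\ell$. At this point the third component is below the second, because $w_\ell<0.9$, and the fourth is negative. Thus

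$$f(d^\ell)=(w_\ell-\varepsilon^2)/\nu_\ell\ge0 .$$

The step is null, and the new plane has slope $(\varepsilon,\mp1)$ and zero error. By (19), formula (20) holds at $\ell+1$ with $w=w_{\ell+1}$ and the opposite sign. Hence all steps are null. □

In the last example nothing is discarded. Instead, the errors of old planes become too large for those planes to carry much weight.

**Example 5** (*Failure of (N2)*) Suppose $\sum_\ell\nu_\ell/\nu_{\ell+N_0}<\infty$. After enlarging $N_0$, every term is at most $\frac12$. Then

$$\sum_\ell\frac{\nu_\ell}{\nu_{\ell+jN_0}}\le2^{1-j}\sum_\ell\frac{\nu_\ell}{\nu_{\ell+N_0}}\qquad(j\ge1),$$

so we can fix $N$ with $\sum_\ell\nu_\ell/\nu_{\ell+N}\le1/(128N)$. Put

$$\varepsilon=\frac1{2\sqrt N},\qquad\xi_\ell=\frac{16\,\nu_\ell}{\varepsilon\,\nu_{\ell+N}},\qquad\text{so that}\quad\sum_\ell\xi_\ell\le\frac\varepsilon2 .$$

For $x=(s,y)\in\mathbb R\times\mathbb R^{2N}$, let $c(x)=(x,1)$ and

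$$h(x,t)=\varepsilon s+\sum_\ell\xi_\ell\Big(-s-\frac{\varepsilon t}{4\nu_\ell}\Big)^++\max_py_p-\frac1{2N}\sum_py_p+\Big(|x|-\frac{2t}{\nu_0}\Big)^+ .$$

This function is finite and sublinear, and $f$ is coercive because $\varepsilon\le\frac12$. In the ball $|x|<2/\nu_0$, the first coordinate of every subgradient of $f$ lies in $[\varepsilon/2,\varepsilon]$. In particular, the origin is not critical.

Let the black-box use a single maximizing index $p$ at each call, and keep all planes. Slopes generated in the above ball have norm at most $\sqrt2$. By induction, every $d^\ell$ lies in that ball, and its first coordinate belongs to $[-\varepsilon/\nu_\ell,\,-\varepsilon/(2\nu_\ell)]$.

At $d^i$, the $i$th term of the series is positive and differentiable. The rest of $f$ is convex and contributes a nonnegative linearization error. Hence

$$e_i\ge\frac{\xi_i\,\varepsilon}{4\nu_i}=\frac4{\nu_{i+N}} .$$

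The initial plane has zero error, so (6) gives $\hat e_\ell\le\delta_\ell\le1/\nu_\ell$. The planes generated at iterations $i\le\ell-N$ have errors at least $4/\nu_\ell$. Their total weight in the aggregate is therefore at most $\frac14$.

At most $N$ other planes are present, counting the initial one, and they leave at least $N$ indices $p$ unused. If $\pi_p$ denotes the total weight of the planes with index $p$, it follows that $\min_p\pi_p\le1/(4N)$. The $y$-part of $d^\ell$ has coordinates $(\frac1{2N}-\pi_p)/\nu_\ell$, which sum to zero. Consequently

$$f(d^\ell)\ge-\frac{\varepsilon^2}{\nu_\ell}+\frac1{4N\nu_\ell}=0,$$

and all steps are null. □

Examples 1–5 prove the following converse of Theorem 1.

**Theorem 2** (Sharpness) *Fix $0<m_2<m_1<1$. In each case below there are a coercive problem (1), with $h$ convex and positively homogeneous and $c$ of class $C^2$, and a run of Algorithm 1 with the stated behaviour.*

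*(a) Let $a_k\le b_k$ be any sequences with $\inf a_k>0$. The run takes place in $\mathbb R^2$, all its steps are serious, and its $k$th matrix has eigenvalues $a_k$ and $b_k$.*

- *If (D) fails, the data are semialgebraic and $\{x^k\}$ converges to a noncritical point.*
- *If (D) holds and (W) fails, $\{x^k\}$ has a noncritical accumulation point.*
- *If (D) holds and (G) fails, the data are semialgebraic and $\{x^k\}$ does not converge.*

*(b) Let $\nu_\ell$ be any positive nondecreasing sequence. The objective is convex, $Q_\ell=\nu_\ell I$, and the run makes null steps forever at a noncritical point.*

- *If (N2) fails, this happens with no plane discarded.*
- *If (N1) fails and $\nu_{\ell+1}\le5\nu_\ell$ for all $\ell$, this happens with a two-plane bundle, for a maximum of four affine functions on $\mathbb R^2$.* □

## 6 Concluding remarks

Of the three metric conditions in [17, Thm. 1], only $\sum1/b_k=\infty$ is necessary for its conclusion. Theorems 1 and 2 replace the other two and add a criterion for convergence of the whole sequence on subanalytic problems. They also show that the gap between "some" and "all" accumulation points is real. For $a_k=1$ and $b_k=k+1$, the linear growth familiar from quasi-Newton theory [16], condition (D) holds while (W) and (G) both fail.

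The null-step results measure what is lost by aggregation. If the prox-parameter is doubled after every null step, a full bundle still leaves every noncritical center in finitely many iterations. A two-plane bundle can remain at such a center forever, even on a polyhedral function of two variables.

*Comparison with proximity control.* Methods such as those in [8, 14] also increase the prox-parameter during null steps. They do so in response to tests on the black-box answers, and [14] in addition keeps a plane that is exact at the center. Conditions (N1) and (N2) involve only the sequence of parameters, so they apply to any rule for producing it. Likewise, Theorem 2 concerns guarantees stated through the eigenvalues alone. A particular feedback rule may converge while violating our conditions.

Two cases of the converse are not settled here. With compression, we do not have a complete characterization for sequences whose consecutive ratios exceed 5. For serious steps, Theorem 1 allows $\inf a_k=0$, whereas Theorem 2 does not cover that case.
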